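# Trading Time for Optimality in Leader Selection: An Exponentially Small Gap in the Convergence Error of Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence error of a leader-follower multi-agent system is a supermodular function of the leader set. Greedy selection of $k$ leaders therefore matches the optimal error at time $t$ up to an additive gap, but the guaranteed gap can be a constant fraction of the initial error. In this paper, we show that a longer deadline removes the gap at an exponential rate, with no additional leaders. We consider static, strongly connected, directed networks and the worst-case $l^1$ error weighted by the stationary distribution of the network. For balanced networks, including undirected ones, this is the ordinary mean error. We give a randomized algorithm that selects at most $k$ leaders whose error at time $\Delta t$, for every $\Delta$, exceeds the optimal error at time $t$ by at most $\xi+2e^{-c\Delta}$. Here $c>0$ is an absolute constant, and the running time is polynomial in the input size and $1/\xi$. We prove that the exponential rate is optimal up to the value of $c$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for balanced directed networks. For these networks, the best polynomial-time approximation ratio for the time to reach a small error $\varepsilon$ is therefore $\Theta(\log(1/\varepsilon))$, when any fixed relative slack in $\varepsilon$ is allowed. For the unweighted error of unbalanced networks, we prove that a constant gap remains NP-hard to close, however long the deadline.

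## I. Introduction

In a leader-follower multi-agent system, each follower averages the states of its neighbors while the leaders hold their states fixed. If the network is strongly connected, any choice of leaders eventually draws the followers into the convex hull of the leader states. The design problem is to choose a few leaders so that the error is small at a finite time.

Clark, Alomair, Bushnell, and Poovendran [1] expressed this error through the survival probability of a random walk and proved that their bound on it is supermodular. Write $F_t(S)\in[0,1]$ for the normalized error of leader set $S$ at time $t$, and $F_t^*$ for its minimum over sets of at most $k$ leaders. Supermodularity implies that the greedy algorithm achieves
$$F_t(S)\le (1-1/e)F_t^*+1/e .$$
This guarantee says little when a good design exists. If the best leaders remove 99% of the error, the greedy leaders are only guaranteed to remove about 63%. The standard remedy is to add leaders: with $\beta k$ greedy leaders, the gap falls to $e^{-\beta}$ [2].

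In this paper, we ask whether time can take the place of the additional leaders. We keep the budget $k$, and compare our leaders at time $\Delta t$ with the optimal leaders at time $t$. Equivalently, we keep the deadline and multiply all gains by $\Delta$.

Supermodularity alone cannot answer this question. Consider a stationary process that picks a random set and tours it forever. Its hitting probabilities form an arbitrary coverage function that stops changing after one tour, so the hardness of maximum coverage [3] applies at every delay. A positive answer must use the Markov property of the walk. Our contributions are as follows.

- For every static strongly connected network, with agents weighted by the stationary distribution, we select at most $k$ leaders such that
$$F_{\Delta t}(S)\le F_t^*+\xi+2e^{-c\Delta}\qquad\text{for all }\Delta>0 .$$
The algorithm is randomized and runs in time polynomial in the input size and $1/\xi$. The coefficient of $F_t^*$ is one, and $c$ does not depend on the network.
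- The main step is a rounding theorem for arbitrary irreducible Markov chains. It converts fractional leaders into actual leaders with no loss in budget or coverage, once time and hitting probabilities are scaled by an absolute constant.
- For balanced networks, we reach error $(1+\eta)\varepsilon$ within $O(\log(2/(\eta\varepsilon)))$ times the least time in which any $k$ leaders reach error $\varepsilon$. With the same delay and slack, we meet a given error bound using no more than the minimum number of leaders.
- We prove that a gap below $e^{-C\Delta}$ is NP-hard to achieve in balanced directed networks, for an absolute constant $C$. We also prove that the weighting is needed: for the unweighted error of unbalanced networks, no delay helps.

The constant $c$ given by our proof is very small. The results determine what is achievable in polynomial time, and we make no claim about practical performance.

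Section II reviews related work, and Section III gives the model and background. Section IV presents the algorithm and its analysis. Section V contains the lower bounds, and Section VI concludes the paper.

## II. Related Work

The closest work is [1], which treats both the selection of $k$ leaders and the selection of the fewest leaders that meet an error bound. Greedy methods have also been applied to random-walk domination [4], absorbing random-walk centrality [5], and sums of hitting times [6]. Their guarantees concern the improvement over a baseline, and so leave an additive gap in the error itself.

The asymptotic convergence rate is the smallest eigenvalue of the grounded Laplacian. Optimal leaders for this rate can be computed in one-dimensional networks [7], while the general problem is NP-hard [8]. Multiplicative guarantees were recently obtained for two related problems on undirected graphs, namely a cut version of vertex selection [9] and edge augmentation [10]. These results do not address the error at a given finite time.

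Comparing a faster algorithm with a slower optimum is the resource augmentation of Kalyanasundaram and Pruhs [11]. In metric spaces, the analogue of our question is $k$-center with outliers, where enlarging the radius recovers the optimal coverage [12]. Our step of forming cells in order of decreasing fractional mass is adapted from the filtering methods for that problem [13], [14]. Those methods rely on the triangle inequality and on a client being served by one nearby center. A random walk may instead be absorbed quickly by a set although it rarely visits any particular member. We also use pipage rounding [15], [16].

Our first lower bound uses layered digraphs in the manner of Svensson's work on deleting vertices to destroy long paths [17]. The second follows the reduction from vertex cover used by Désir, Goyal, Segev, and Ye for Markov chain choice models [18].

## III. System Model and Preliminaries

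### A. System Model

The network has node set $V$, with $|V|=n$, and rational weights $W_{ij}\ge0$ for $i\ne j$. The links of positive weight form a strongly connected digraph. Nodes in the leader set $S$ keep their initial states, and every other node follows
$$\dot x_i(t)=\sum_{j}W_{ij}\,(x_j(t)-x_i(t)).$$

Let $X$ be the continuous-time random walk that jumps from $i$ to $j$ at rate $W_{ij}$, and let $\pi$ be its stationary distribution. The network is *balanced* if $\sum_jW_{ij}=\sum_jW_{ji}$ for all $i$, which holds exactly when $\pi$ is uniform.

We write $\Pr_i$ and $\mathbf E_i$ for the walk started at $i$. We write $\Pr$ and $\mathbf E$ for the stationary walk, defined for all real times. Let $\tau_S=\inf\{s\ge0:X_s\in S\}$, and let $R[r,s]$ be the set of nodes visited during $[r,s]$. For a vector $y$ and a set $R$, put $y(R)=\sum_{v\in R}y_v$.

### B. Definition of Convergence Error

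**Definition 1.** The convergence error of a nonempty leader set $S$ is
$$F_t(S)=\max_{\mathbf x(0)\in[0,1]^V}\ \sum_{i}\pi_i\, d\big(x_i(t),\ \mathrm{co}\{x_j(0):j\in S\}\big).$$
We set $F_t(\emptyset)=1$ and $F_t^*=\min_{|S|\le k}F_t(S)$.

The following is the random walk connection of [1].

**Lemma 1.** $F_t(S)=\Pr(\tau_S>t)$.

*Proof.* The state $x_i(t)$ is the expectation, under $\Pr_i$, of the initial state of node $X_{\min(t,\tau_S)}$. On the event $\tau_S>t$, replace that state by the state of a fixed leader. The new expectation lies in the convex hull and differs from $x_i(t)$ by at most $\Pr_i(\tau_S>t)$. Equality holds for all $i$ when the leaders start at $0$ and the followers at $1$. ∎

In a balanced network, $2nF_t(S)$ is exactly the objective $\hat f_t(S)$ of [1] with $p=1$.

### C. Submodular Functions

A set function is submodular if its marginal values do not increase as the set grows. The function $S\mapsto\Pr_i(\tau_S\le t)$ is nondecreasing and submodular [1]. Both properties are preserved by truncation at a constant and by nonnegative linear combinations.

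**Lemma 2 (Pipage rounding [15], [16]).** Let $q\in[0,1]^V$, and let $A$ contain each node $a$ independently with probability $q_a$. A randomized polynomial-time procedure returns a set $A'$ with $|A'|\le\lceil q(V)\rceil$ and $\mathbf E\,g(A')\ge\mathbf E\,g(A)$ for every nondecreasing submodular function $g$.

We say that an algorithm succeeds *with high probability* if failure probability $\delta$ costs only a factor polynomial in $\log(1/\delta)$ in the running time.

## IV. Leader Selection with an Extended Deadline

This section proves our main result.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Given a strongly connected network, an integer $k\ge1$, a time $t>0$, and $\xi\in(0,1)$, a randomized algorithm returns a set $S$ with $|S|\le k$ that, with high probability, satisfies
$$F_{\Delta t}(S)\le F_t^*+\xi+2e^{-c\Delta}\qquad\text{for all }\Delta>0. \tag{1}$$
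The running time is polynomial in the input size and $1/\xi$. For balanced networks and $\eta\in(0,1)$, the algorithm achieves
$$F_{\Delta t}(S)\le(1+\eta)F_t^*+2e^{-c\Delta}\qquad\text{for all }\Delta>0 \tag{2}$$
in time polynomial in the input size and $1/\eta$.

We first bound the error by an amplified form of coverage. We then formulate a fractional relaxation and show that it can be rounded with no loss in amplified coverage.

### A. Random Walk Bound on the Convergence Error

For a constant $K\ge1$, to be fixed below, define
$$\phi_S(i)=\min\{1,\ K\Pr\nolimits_i(\tau_S\le K)\},\qquad \Phi(S)=\sum_i\pi_i\,\phi_S(i).$$
The function $\Phi$ is nondecreasing and submodular. It counts a node as fully covered even if its walk reaches a leader with probability only $1/K$. The next lemma shows that this overestimate disappears exponentially fast.

**Lemma 3.** For every $S$ and $s>0$,
$$F_s(S)\le1-\Phi(S)+2^{\,1-s/(4K^2)}.$$
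If $\phi_S\ge1/2$ at every node, the term $1-\Phi(S)$ can be omitted.

*Proof.* Assume $S\neq\emptyset$, since otherwise the bound is trivial. Let $I=\int_0^{\tau_S}\phi_S(X_r)\,dr$. By the Markov property,
$$\mathbf E_iI\le K\,\mathbf E_i\int_0^{\tau_S}\mathbf 1\{\tau_S-r\le K\}\,dr\le K^2$$
for every $i$. Hence $\Pr_i(I>2K^2)\le1/2$. Restarting the walk whenever the integral reaches a multiple of $2K^2$ gives $\Pr_i(I>s)\le2^{1-s/(2K^2)}$. If $\phi_S\ge1/2$, then $\tau_S\le2I$, which proves the second claim.

For the first claim, it suffices to show that
$$\mathbf E\big[\phi_S(X_0)\mathbf 1\{I\le s\}\big]\le\Pr(\tau_S\le s), \tag{3}$$
because the left side is at least $\Phi(S)-\Pr(I>s)$.

By the ergodic theorem, both sides of (3) are long-run averages along a trajectory. While the walk is in $S$, both integrands equal $1$. Now take a maximal time interval $J$ spent outside $S$. The left integrand has integral $\min\{s,\int_J\phi_S(X_r)dr\}$ over $J$, and the right integrand has integral $\min\{s,|J|\}$. Since $\phi_S\le1$, (3) follows. ∎

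### B. Problem Formulation: Selecting up to $k$ Leaders

From now until the end of the proof of Theorem 1, we measure time in units of $3t$. For a fractional leader vector $y\in[0,1]^V$, let
$$U(y)=\mathbf E\min\{1,\ y(R[0,1])\}.$$
The relaxation is to maximize the concave function $U$ subject to $y(V)\le k$.

**Lemma 4.** In time polynomial in the input size and $1/\xi$, one can find $y\in[0,1]^V$ with $y(V)\le k$ such that, with high probability, $U(y)\ge1-F_t^*-\xi$.

The proof is a sampling argument and appears in the appendix. The rounding also uses the following lemma, which finds a small set that intercepts every walk before it has met much fractional mass.

**Lemma 5.** Given $w\in\mathbb R_{\ge0}^V$, one can find in expected polynomial time a set $S_1$ with $|S_1|\le w(V)$ and
$$\sum_vw_v\Pr\nolimits_i(\tau_v<\tau_{S_1})\le144\qquad\text{for every }i .$$

*Proof.* We proceed in rounds $r=0,1,\dots$, starting from $w^0=w$ and maintaining $w^r(V)\le4^{-r}w(V)$.

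In round $r$, put each node $v$ into a set $S^r$ independently with probability $\min\{1,b\,w^r_v\}$, where $b=2^r/6$. Let
$$h^r(i)=\sum_vw^r_v\Pr\nolimits_i(\tau_v<\tau_{S^r}).$$
Along any fixed ordering of the nodes, the expected $w^r$-mass strictly before the first sampled node is at most $1/b$. Thus $h^r(i)$ has mean at most $1/b$. By Markov's inequality, with probability at least $1/3$,
$$|S^r|\le3b\,w^r(V)\le2^{-r-1}w(V)\quad\text{and}\quad\sum_iw^r_i\,h^r(i)\le18\cdot2^{-r}w^r(V).$$
We resample until both inequalities hold. They can be checked by solving linear systems.

Let $w^{r+1}$ be the restriction of $w^r$ to $\{i:h^r(i)>72\cdot2^{-r}\}$. Then $w^{r+1}(V)\le w^r(V)/4$. Since $h^r\le w^r(V)$, the vector vanishes after $O(\log(2+w(V)))$ rounds.

Put $S_1=\bigcup_rS^r$, so that $|S_1|\le w(V)$. The function
$$i\mapsto\sum_v(w^r_v-w^{r+1}_v)\Pr\nolimits_i(\tau_v<\tau_{S^r})$$
is at most $72\cdot2^{-r}$ on the support of $w^r-w^{r+1}$. By the strong Markov property at the first visit to this support, the same bound holds for every $i$. Replacing $S^r$ by $S_1$ can only decrease the function, and summing over $r$ gives $144$. ∎

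### C. The Rounding Algorithm

Fix the constants
$$C_0=12\cdot144,\qquad C_1=10(C_0+36),\qquad\Lambda=4000\,C_1 .$$
Let $T$ be an integer that is sufficiently large in terms of these, and put $H=\Lambda T$ and $K=8H$. All of these constants are absolute.

For each node $a$ we compute a ball $B(a)$, a larger ball $B^+(a)$, and a type, with the following properties:
$$\begin{aligned}
v\in B(a)&\Rightarrow\Pr\nolimits_v(\tau_a\le T)\ge\tfrac13, &\qquad v\notin B(a)&\Rightarrow\Pr\nolimits_v(\tau_a\le T)\le\tfrac12,\\
v\in B^+(a)&\Rightarrow\Pr\nolimits_v(\tau_a\le 2H)\ge\tfrac1{20}, & v\notin B^+(a)&\Rightarrow\Pr\nolimits_v(\tau_a\le 2H)\le\tfrac1{18},\\
a\text{ persistent}&\Rightarrow\Pr\nolimits_a(a\in R[T,H])\ge\tfrac13, & a\text{ transient}&\Rightarrow\Pr\nolimits_a(a\in R[T,H])\le\tfrac12 .
\end{aligned}$$
Evaluating matrix exponentials to constant accuracy suffices for this. Note that $a\in B(a)\subseteq B^+(a)$.

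> **Algorithm Round-leaders.**
> **Input:** The network and $y\in[0,1]^V$ with $y(V)\le k$. **Output:** A leader set.
>
> 1. Set $S_0=\emptyset$. While some $a$ has $y(B^+(a))\ge1$, add $a$ to $S_0$ and set $y$ to zero on $B^+(a)$.
> 2. Partition $V$ into *cells* as follows. Among the balls that contain an unassigned node, choose a ball $B(a)$ whose unassigned nodes have the largest $y$-mass. These nodes form the cell $Q_a$, with *center* $a$ and *mass* $m_a=y(Q_a)$. Repeat until all nodes are assigned. A cell has the type of its center.
> 3. Put $q_a=m_a$ for persistent centers and $q_a=w_a=m_a/2$ for transient centers. All other entries of $q$ and $w$ are zero. Obtain $S_1$ from $w$ by Lemma 5.
> 4. Obtain $S_2$ from $q$ by Lemma 2, and return $S_0\cup S_1\cup S_2$.

**Theorem 2.** Round-leaders returns a set $S$ with $|S|\le k$ and $\mathbf E\,\Phi(S)\ge U(y)$.

Each iteration of Step 1 removes at least one unit of mass, so $|S_0|+|S_1|+q(V)\le k$. Since $k-|S_0|-|S_1|$ is an integer, it follows that $|S|\le k$.

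The idea behind the coverage bound is as follows. Rounding loses nothing on a piece of trajectory that stays in one ball and is served by a persistent cell. It can lose on other pieces. We show that such pieces are rare wherever coverage is still missing, and that they are accompanied by long stretches on which the rounded solution does better than the fractional one.

### D. Analysis of the Rounding Algorithm

Fix the outcome of Steps 1–3. From here on, $y$ denotes the vector left after Step 1, so that
$$y(B^+(a))<1\quad\text{for every }a. \tag{4}$$
Let $A$ contain each center $a$ independently with probability $q_a$, and call the cells of these centers *open*. By Lemma 2, it suffices to analyze $S=S_0\cup S_1\cup A$. We write $\Pr_A$ and $\mathbf E_A$ for the randomness of $A$. Since $q_a\ge m_a/2$, for $\delta\le1$ we have:
$$\text{a family of cells of total mass at least }\delta\text{ contains an open cell with probability at least }\delta/4. \tag{5}$$

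Define
$$Z_0=\bigcup_{a\in S_0}B^+(a)\ \cup\ \{v:\Pr\nolimits_v(\tau_{S_1}\le T)\ge\tfrac16\},\qquad Z=Z_0\cup\bigcup_{a\in A}Q_a,$$
$$D=\{v:\Pr\nolimits_v(\tau_Z\le2H)\le\tfrac1{10}\}.$$
The set $Z_0$ is fixed, while $Z$ and $D$ depend on $A$ and are disjoint. From a node of $Z$, the walk reaches $S$ within time $2H$ with probability at least $1/20$. From a node outside $D$, it therefore reaches $S$ within time $4H$ with probability at least $1/200$.

For real $s$, call $R_s=R[s,s+1]$ a *block* and $\Omega_s=R[s-2H,s+2H]$ its *window*. Define two functions of the trajectory:
$$Y_s=\begin{cases}1,&R_s\cap Z_0\ne\emptyset,\\ \min\{1,y(R_s)\},&\text{otherwise,}\end{cases}\qquad\qquad\Psi_s=\Pr\nolimits_A(\Omega_s\not\subseteq D).$$
Step 1 changed $y$ only on $Z_0$, so $\mathbf EY_0$ is at least the value of $U$ at the input vector. Also,
$$\Pr\nolimits_i(R[0,4H]\not\subseteq D)\le\min\{1,\ 200\Pr\nolimits_i(\tau_S\le8H)\}\le\phi_S(i),$$
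so stationarity gives $\mathbf E\Psi_0\le\mathbf E_A\Phi(S)$. It remains to prove that $\mathbf E\Psi_0\ge\mathbf EY_0$.

A block $R_s$ is *clean* if it meets $Z_0$, or if it meets a persistent cell $Q_a$ with $m_a\ge y(R_s)$. Otherwise it is *dirty*. It is *good* if it is clean or $Y_s\le1/2$. None of these notions depends on $A$. We write $\Psi_s-Y_s=\sigma_s-\ell_s$, where the *surplus* $\sigma_s$ and the *loss* $\ell_s$ are
$$(\sigma_s,\ell_s)=\begin{cases}(\Psi_s-Y_s,\ 0),&R_s\text{ clean},\\ \big(\Psi_s(1-Y_s),\ (1-\Psi_s)Y_s\big),&R_s\text{ dirty}.\end{cases}$$
Both are nonnegative, because $\Psi_s\ge\Pr_A(\Omega_s\cap Z\neq\emptyset)$. Our goal is
$$\mathbf E\ell_0\le\mathbf E\sigma_0. \tag{6}$$

The first lemma identifies the two sources of loss.

**Lemma 6.** If $R_s$ is dirty, then
$$Y_s\le\sum_vy_v\,\mathbf 1\{v\in R_s,\ R_s\not\subseteq B(v)\}+\sum_{a\text{ transient}}m_a\,\mathbf 1\{R_s\cap Q_a\ne\emptyset\}.$$

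*Proof.* If $R_s$ lies in no ball, the first sum equals $y(R_s)$. Otherwise $R_s\subseteq B(b)$ for some $b$. Let $Q_a$ be the first cell formed in Step 2 that meets $R_s$. When this cell was chosen, all of $R_s$ was unassigned and $B(b)$ was a candidate. Hence $m_a\ge y(R_s)$. Since $R_s$ is dirty, $a$ is transient. ∎

We next bound how often these events occur. Below, $|\cdot|$ applied to a set of times denotes Lebesgue measure.

**Lemma 7.** For every starting node $i$, the following hold.

(a) $\sum_{a\text{ transient}}m_a\Pr_i(\tau_{Q_a}<\tau_{Z_0})\le C_0$.

(b) The expected $y$-mass of the nodes of persistent cells visited during $[0,2H]$ is at most $36\Lambda$.

(c) For every $v$, we have $\mathbf E_i\big|\{s\in[0,H]:v\in R_s,\ R_s\not\subseteq B(v)\}\big|\le4\Lambda+9$.

(d) For every transient $a$, we have $\mathbf E_i\big|\{s\in[0,H]:R_s\cap B(a)\ne\emptyset\}\big|\le36T$.

*Proof.* (a) From $v\in Q_a\setminus Z_0$, the walk reaches $a$ before $S_1$ with probability at least $\frac13-\frac16$. Thus $\Pr_i(\tau_{Q_a}<\tau_{Z_0})\le6\Pr_i(\tau_a<\tau_{S_1})$. Now use $m_a=2w_a$ and Lemma 5.

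(b) Start a trial when the walk is in a persistent cell $Q_a$ and no trial is running. End the trial when the walk leaves $B^+(a)$. By (4), the nodes visited during one trial have mass less than $1$.

Measuring time from the start of the trial, the walk visits $a$ during $[T,2H]$ with probability at least $\frac13\cdot\frac13$. The probability that it leaves $B^+(a)$ and then visits $a$ within time $2H$ is at most $\frac1{18}$. So each trial lasts longer than $T$ with conditional probability at least $\frac1{18}$. At most $18$ trials therefore start, in expectation, in an interval of length $T$. The interval $[0,2H]$ consists of $2\Lambda$ such intervals.

(c) Starting from $\tau_v$, mark alternately the next time the walk is outside $B(v)$, called an *exit*, and the next time it is at $v$, called a *return*. If $v\in R_s$ and $R_s\not\subseteq B(v)$, then $[s,s+1]$ contains $\tau_v$, an exit, or a return.

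After each exit, the walk avoids $v$ for longer than $T$ with conditional probability at least $1/2$. This can happen for at most $\Lambda+2$ exits in $[0,H+1]$. The expected number of exits in that interval is thus at most $2(\Lambda+2)$, and there are no more returns than exits.

(d) Cover the visits to $a$ greedily by intervals of length $T$, each starting at a visit. Since $a$ is transient, a period of length $H$ needs at most two intervals in expectation, and $[0,2H]$ needs at most four. Hence
$$\mathbf E_i\big|\{s\in[0,H]:a\in R[s,s+1+T]\}\big|\le4(2T+1)\le12T .$$
Given that $R_s$ meets $B(a)$, the event $a\in R[s,s+1+T]$ has probability at least $1/3$, and the claim follows. ∎

For fixed $A$, call a pair of times $r\le s$ *regular* if:

1. $R[r,s+1]$ avoids $Z$;
2. $R_s$ is good;
3. $y(R[r,s+1])\le C_1\Lambda$;
4. the transient cells that meet $R[r,s+1]$ have total mass at most $C_1$.

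**Lemma 8.** Fix $A$. Start the walk at a node of $D$, and choose $s$ uniformly from $[0,H]$. Then $(0,s)$ is regular with probability at least $2/3$. For any given transient cell $Q_a$, the probability that $(0,s)$ is regular and $R_s\cap Q_a=\emptyset$ is at least $1/2$.

*Proof.* Condition 1 fails with probability at most $1/10$, by the definition of $D$. When it holds, $s+1<\tau_{Z_0}$.

By Lemma 7(a) and (b), the expected $y$-mass visited during $[0,2H]$ before $\tau_{Z_0}$ is at most $C_0+36\Lambda\le C_1\Lambda/10$. By Lemma 7(a), the expected mass of the transient cells met before $\tau_{Z_0}$ is at most $C_1/10$. So each of conditions 3 and 4 fails, while condition 1 holds, with probability at most $1/10$.

For condition 2, use Lemma 6. Apply Lemma 7(c) from time $\tau_v$ and Lemma 7(d) from time $\tau_{Q_a}$, adding one unit for the blocks that contain these times. This gives
$$\mathbf E_i\int_0^HY_s\,\mathbf 1\{R_s\text{ dirty},\ s+1<\tau_{Z_0}\}\,ds\le(C_0+36\Lambda)(4\Lambda+10)+37\,TC_0\le\frac H{100},$$
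where the last step uses $\Lambda\ge7400\,C_0$ and that $T$ is large. A block that is not good is dirty and has $Y_s>1/2$. Hence condition 2 fails, while condition 1 holds, with probability at most $1/50$.

The total failure probability is less than $1/3$. By Lemma 7(d), $R_s$ meets $Q_a$ with probability at most $36/\Lambda\le1/6$, which gives the second claim. ∎

The last lemma shows that mass present in a window but absent from a block creates surplus. Let $\rho=\Pr_A(R_0\cap Z=\emptyset)$.

**Lemma 9.** Suppose that $R_0$ is good.

(i) Let $M$ be the total mass of the cells that meet $\Omega_0$ but not $R_0$. Then $\sigma_0\ge\frac18\rho\min\{1,M\}$.

(ii) If $|s|\le2H-1$, then $\sigma_0+\sigma_s\ge\frac18\rho\min\{1,y(\Omega_0\setminus R_s)\}$.

*Proof.* If $R_0$ meets $Z_0$, then $\rho=0$, so assume that it does not. In each part, let $\delta$ denote the minimum on the right side.

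If $R_0$ is dirty, then $Y_0\le1/2$, and (5) gives $\sigma_0\ge\Psi_0/2\ge\delta/8$ in both parts. So assume that $R_0$ meets a persistent cell $Q_a$ with $Y_0\le m_a$. Note that $m_a\le1-\rho$.

(i) The cells counted in $M$ open independently of those that meet $R_0$. By (5), $\Psi_0\ge1-\rho+\rho\delta/4$, and so $\sigma_0\ge\rho\delta/4$.

(ii) If $\Omega_0$ meets $Z_0$, then $\sigma_0=1-Y_0\ge\rho$. Otherwise $Y_s\le y(R_s)$, since $R_s\subseteq\Omega_0$. Also $\Psi_s\ge m_a$, since $R_0\subseteq\Omega_s$.

If $y(R_s)\le m_a-\delta/2$, then $\sigma_s\ge\Psi_s-Y_s\ge\delta/2$. If not, then
$$y(\Omega_0\setminus Q_a)\ge y(R_s)+\delta-m_a\ge\delta/2 .$$
Applying (5) to the cells other than $Q_a$ gives $\Psi_0\ge m_a+(1-m_a)\delta/8$. Hence $\sigma_0\ge\rho\delta/8$. ∎

We can now charge the loss to the surplus.

*Proof of Theorem 2.* Since $1-\Psi_0\le\Pr_A(R_0\subseteq D)$, Lemma 6 gives $\mathbf E\ell_0\le L_1+L_2$, where
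$$L_1=\mathbf E_A\sum_{v\in D}y_v\Pr\big(v\in R_0,\ R_0\not\subseteq B(v)\big),\qquad L_2=\mathbf E_A\sum_{a\text{ transient}}m_a\Pr(R_0\cap Q_a\cap D\ne\emptyset).$$
We show that each is at most $\frac12\mathbf E\sigma_0$.

*Bound on $L_1$.* Call a time $r$ an *arrival* at $v$ if $X_r=v$ and the walk avoids $v$ during $[r-T,r)$. Let $\lambda_v$ be the expected number of arrivals per unit time for the stationary walk.

The exits and returns defined in the proof of Lemma 7(c) alternate, so they occur at the same rate. After each exit, the next return is an arrival with probability at least $1/2$. Therefore
$$\Pr\big(v\in R_0,\ R_0\not\subseteq B(v)\big)\le4\lambda_v .$$

Fix $A$. For $v\in D$, let $N_v$ be the number of arrivals $r\in[-H,0]$ at $v$ for which $(r,0)$ is regular. Arrivals are determined by the past, so the strong Markov property and Lemma 8 give $\mathbf EN_v\ge\lambda_vH/2$. Thus
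$$L_1\le\frac8H\,\mathbf E_A\mathbf E\sum_{v\in D}y_vN_v . \tag{7}$$

Let $\Theta=\{v\in D:N_v>0\}$, a subset of $\Omega_0$. If $\Theta$ is nonempty, then $R_0$ is good and avoids $Z$. Condition 3, applied to the earliest counted arrival, gives $y(\Theta)\le C_1\Lambda$.

An arrival at $v$ at time $r$ implies that $v\notin R_s$ for all $s\in[r-T,r-1)$. These intervals are disjoint for different arrivals at $v$. Consequently,
$$\begin{aligned}
(T-1)\sum_{v\in D}y_vN_v&\le\int_{-H-T}^0y(\Theta\setminus R_s)\,ds\\
&\le C_1\Lambda\,\mathbf 1\{R_0\text{ good},\ R_0\cap Z=\emptyset\}\int_{-H-T}^0\min\{1,y(\Omega_0\setminus R_s)\}\,ds .
\end{aligned}$$
Averaging the last expression over $A$ replaces the indicator of $R_0\cap Z=\emptyset$ by $\rho$. By Lemma 9(ii) and stationarity, its expectation is at most $16\,C_1\Lambda(H+T)\,\mathbf E\sigma_0$. Substituting in (7),
$$L_1\le\frac{256\,C_1\Lambda}{T-1}\,\mathbf E\sigma_0\le\tfrac12\mathbf E\sigma_0 ,$$
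since $T$ is large.

*Bound on $L_2$.* Fix $A$ and a transient cell $Q_a$, and put $Q'=Q_a\cap D$. Stationarity and Lemma 7(d), applied from time $\tau_{Q'}$, give
$$H\Pr(R_0\cap Q'\ne\emptyset)\le37\,T\,\Pr(\tau_{Q'}\le H+1).$$

Let $\mathcal E_a(s)$ be the event that $R_s\cap Q_a=\emptyset$ and that some $r\in[s-H,s]$ has $X_r\in Q'$ with $(r,s)$ regular. Stationarity and Lemma 8, applied from time $\tau_{Q'}$, give
$$(2H+1)\Pr(\mathcal E_a(0))=\mathbf E\big|\{s\in[0,2H+1]:\mathcal E_a(s)\text{ holds}\}\big|\ge\frac H2\Pr(\tau_{Q'}\le H+1).$$
Combining the two estimates,
$$\Pr(R_0\cap Q'\ne\emptyset)\le\frac{222}{\Lambda}\Pr(\mathcal E_a(0)). \tag{8}$$

If $\mathcal E_a(0)$ holds, then $R_0$ is good and avoids $Z$, and $Q_a$ meets $\Omega_0$ but not $R_0$. Choose a time $r$ for each such $a$ and apply condition 4 to the earliest one. This shows that these cells have total mass at most $C_1$. With $M$ as in Lemma 9(i), we obtain
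$$\sum_{a\text{ transient}}m_a\mathbf 1\{\mathcal E_a(0)\}\le C_1\,\mathbf 1\{R_0\text{ good},\ R_0\cap Z=\emptyset\}\min\{1,M\}.$$
Taking expectations and using (8) and Lemma 9(i),
$$L_2\le\frac{222\cdot8\,C_1}{\Lambda}\,\mathbf E\sigma_0\le\tfrac12\mathbf E\sigma_0 .$$
This proves (6), and hence the theorem. ∎

*Proof of Theorem 1.* Obtain $y$ from Lemma 4 with accuracy $\xi/3$. Since $0\le\Phi\le1$, Theorem 2 implies that one run of Round-leaders achieves $\Phi(S)\ge U(y)-\xi/3$ with probability at least $\xi/3$. Repeat it, evaluate $\Phi$ to accuracy $\xi/6$, and keep the best set. With high probability,
$$1-\Phi(S)\le F_t^*+\xi .$$
Time $\Delta t$ equals $\Delta/3$ in our units, so Lemma 3 gives (1) with $c=(\ln2)/(12K^2)$.

For (2), take $\xi=\eta/(4n)$. If $F_t^*\ge1/(4n)$, then $\xi\le\eta F_t^*$ and (2) follows from (1). Otherwise $1-\Phi(S)\le1/(2n)$. Since $\pi$ is uniform, $\phi_S\ge1/2$ at every node, and the second part of Lemma 3 applies. ∎

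### E. Selecting Leaders to Achieve an Error Bound

Define the settling time $t_\varepsilon(S)=\min\{t\ge0:F_t(S)\le\varepsilon\}$, and let $t_\varepsilon^*$ be its minimum over $|S|\le k$.

**Corollary 1.** Consider a balanced network and $\varepsilon,\eta\in(0,1)$, and put $\Delta=c^{-1}\ln(8/(\eta\varepsilon))$. In time polynomial in the input size and $1/\eta$, one can find each of the following with high probability.

(a) Given $k$, a set $S$ with $|S|\le k$ and $t_{(1+\eta)\varepsilon}(S)\le2\Delta\,t^*_\varepsilon$.

(b) Given $t$, a set $S$ with $F_{\Delta t}(S)\le(1+\eta)\varepsilon$ that is no larger than the smallest set $S^*$ with $F_t(S^*)\le\varepsilon$.

*Proof.* Apply (2) with parameter $\eta/4$. Whenever $F_t^*\le\varepsilon$, the output satisfies $F_{\Delta t}(S)\le(1+\eta/2)\varepsilon$. We can test numerically so as to accept every such output and reject every output with error above $(1+\eta)\varepsilon$.

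For (b), try $k=1,2,\dots$ and return the first accepted set.

For (a), any $k$ nodes suffice if $1-k/n\le\varepsilon$. Otherwise $|\log t_\varepsilon^*|$ is bounded by a polynomial in the input size. Try increasing powers of two for $t$ in this range, and return the first accepted set. ∎

For a fixed tolerance, such as 2% of the initial error, and fixed $\eta$, both delays are independent of $n$.

In undirected networks the result extends to the other norms considered in [1]. For $p\ge1$, let $F_t^{(p)}(S)=\frac1n\sum_i\Pr_i(\tau_S>t)^p$. By the proof of Lemma 1, this is the worst-case mean $p$-th power of the distances to the convex hull.

**Corollary 2.** Suppose that $W$ is symmetric, and let $m=\lceil p\rceil$. With high probability, the set returned for horizon $mt$ in (2) satisfies
$$F^{(p)}_{\Delta mt}(S)\le(1+\eta)\min_{|S'|\le k}F_t^{(p)}(S')+2e^{-c\Delta}\qquad\text{for all }\Delta>0 .$$

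*Proof.* Every symmetric nonnegative matrix $P$ satisfies $\mathbf 1^TP^m\mathbf 1\le\sum_i(P\mathbf 1)_i^m$ [20]. Take $P$ to be the time-$t$ transition matrix of the walk killed on $S'$. This gives $F_{mt}(S')\le F_t^{(m)}(S')\le F_t^{(p)}(S')$. The claim follows from (2) and $F_s^{(p)}(S)\le F_s(S)$. ∎

## V. Lower Bounds

We now show that the exponential rate cannot be improved and that the weighting by $\pi$ cannot be dropped. Both reductions use the following consequence of the PCP theorem.

**Lemma 10 ([19]).** There is a constant $\gamma\in(0,1)$ for which the following problem is NP-hard. Given a 3-regular graph $\Gamma$ on $N$ vertices and an integer $\kappa\le N$, distinguish between these cases:

- YES: $\Gamma$ has a vertex cover of size $\kappa$.
- NO: every vertex cover of $\Gamma$ has size at least $\kappa+\gamma N$.

### A. Balanced Networks

**Theorem 3.** There are absolute constants $C,\gamma_0>0$ with the following property. Let $\Delta\ge1$ be a constant, or let $\Delta=a\ln n$ for a constant $a>0$. Given a balanced directed network and an integer $k$, it is NP-hard to distinguish between these cases:

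- $F_4^*\le\exp(-n^{1/3}/2)$.
- Every set $S$ with $|S|\le(1+\gamma_0)k$ has $F_{4\Delta}(S)\ge e^{-C\Delta}$.

The proof appears in the appendix. It follows that the term $2e^{-c\Delta}$ in Theorem 1 cannot be replaced by a function that decays faster than every exponential, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The theorem also shows that Corollary 1(a) has the right dependence on $\varepsilon$.

**Corollary 3.** There is an absolute constant $c'>0$ with the following property. Let $\varepsilon$ be a sufficiently small constant, or let $\varepsilon=n^{-b}$ for a constant $b>0$. In balanced directed networks, it is NP-hard to find a set $S$ with
$$|S|\le(1+\gamma_0)k\qquad\text{and}\qquad t_{2\varepsilon}(S)\le c'\ln(1/\varepsilon)\,t_\varepsilon^* .$$

*Proof.* Apply Theorem 3 with $\Delta=\ln(1/\varepsilon)/(2C)$. For large $n$, the first case gives $t_\varepsilon^*\le4$. The second gives $F_{4\Delta}(S)\ge\sqrt\varepsilon>2\varepsilon$, and hence $t_{2\varepsilon}(S)>4\Delta$. ∎

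### B. Unweighted Error in Unbalanced Networks

Let $\bar F_t(S)=\frac1n\sum_i\Pr_i(\tau_S>t)$ be the error with all agents weighted equally.

**Theorem 4.** There are absolute constants $t_0,\gamma_1>0$ for which the following problem is NP-hard. Given a strongly connected network, an integer $k$, and any delay $\Delta\ge1$ written in binary, find $S$ with $|S|\le k$ and
$$\bar F_{\Delta t_0}(S)\le\min_{|S'|\le k}\bar F_{t_0}(S')+\gamma_1 .$$
The problem remains NP-hard for each fixed $\Delta$, and for $\Delta=2^n$.

The proof appears in the appendix.

## VI. Conclusion

We studied the selection of $k$ leaders when the selected set is given more time than the optimal set it is compared with. In static strongly connected networks, with the error weighted by the stationary distribution, the optimality gap decreases exponentially in the delay factor, down to any prescribed accuracy. Up to the constant in the exponent, waiting $\Delta$ times longer thus gives the guarantee that the greedy algorithm obtains from $\Delta$ times as many leaders. We showed that this rate is optimal for balanced directed networks unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, no such tradeoff exists for the unweighted error of unbalanced networks.

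Our lower bounds use directed links, so they do not exclude a faster rate in undirected networks. It would also be useful to obtain the tradeoff with a moderate constant, and with an algorithm that the agents can run using local information.

## Appendix

This appendix proves Lemma 4 and Theorems 3 and 4.

*Proof of Lemma 4.* Put $\xi'=\xi/6$, and recall that $t=1/3$ in our units. Let $\zeta$ be a sum of $m=\lceil4/\xi'\rceil$ independent exponential variables, each of mean $2/(3m)$, independent of the walk. By Chebyshev's inequality, $\zeta\in[1/3,1]$ with probability at least $1-\xi'$.

Define $U'(y)=\mathbf E\min\{1,y(R[0,\zeta])\}$. Then $U'\le U+\xi'$. At the indicator vector of an optimal leader set, $U'\ge1-F_t^*-\xi'$.

The set $R[0,\zeta]$ can be sampled in polynomial time, however large the rates are. Given the current node and the set visited so far, the next event is either a visit to a new node or the end of one of the $m$ exponential phases. The distribution of this event and of its location is the solution of a linear system. There are at most $n+m$ events.

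Let $\hat U$ be the empirical version of $U'$ over $O(n\xi^{-2}\log(2n/\xi))$ samples. By Hoeffding's inequality, with high probability $|\hat U-U'|\le\xi'$ on a grid of spacing $\xi'/n$ in $[0,1]^V$. Rounding a vector down to the grid decreases each of the two functions by an amount in $[0,\xi']$. Hence $|\hat U-U'|\le2\xi'$ everywhere.

Maximizing $\hat U$ subject to $y(V)\le k$ is a linear program. Its solution satisfies $U(y)\ge1-F_t^*-6\xi'$. ∎

*Proof of Theorem 3.* Take an instance $(\Gamma,\kappa)$ of Lemma 10 with $N$ large. If $\Delta$ is constant, let $J=\lceil32\Delta/\gamma\rceil$. If $\Delta=a\ln n$, let $J=\lceil96a\ln N/\gamma\rceil$. The network below has $n=N^2J+1$ nodes, which lies between $N^2$ and $N^3$. In both cases, therefore, $J\ge32\Delta/\gamma$ and $J=O(\Delta)$.

*Construction.* Let $\mathcal D$ be the acyclic digraph on $V(\Gamma)\times\{1,\dots,J\}$ with an arc $(u,j)\to(v,j')$ whenever $uv$ is an edge of $\Gamma$ and $j<j'$.

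Replace each vertex of $\mathcal D$ by a *line*, meaning a directed path of $N$ nodes with links of weight $N$. For each arc $(u,j)\to(v,j')$, link the last node of the first line to the first node of the second, with weight $N/(6(j'-j)^2)$. Since $3\sum_{s\ge1}1/(6s^2)<1$, these links carry total weight less than $N$ into or out of any line.

Add a node $z$, with a link to the first node and a link from the last node of every line. Choose their weights so that each line has incoming and outgoing weight exactly $N$. Every node other than $z$ is then balanced, and hence so is $z$. The network is strongly connected. Set $k=\kappa J+1$ and $\gamma_0=\gamma/4$.

*The YES case.* Choose as leaders $z$ and the first node of every line $(u,j)$ with $u$ in the cover. No arc joins two lines outside the cover, so every walk reaches a leader within $2N$ jumps. Each holding time has rate $N$. Markov's inequality applied to $e^{N\tau_S/2}$ gives
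$$F_4(S)\le2^{2N}e^{-2N}\le e^{-N/2}\le\exp(-n^{1/3}/2).$$

*The NO case.* Let $\alpha\le N-\kappa-\gamma N$ be the independence number of $\Gamma$. We first claim that if a vertex set $P$ of $\mathcal D$ contains no directed path with more than $r$ vertices, then
$$|P|\le\alpha J+rN. \tag{9}$$

For $1\le j\le J+1$, let $f(u,j)$ be the largest number of vertices in a path within $P$ that ends at some $(v,j')$, with $v$ adjacent to $u$ and $j'<j$. Set $f(u,j)=0$ if there is no such path. The function $f(u,\cdot)$ is nondecreasing and at most $r$. Thus $f(u,j)=f(u,j+1)$ for all but at most $rN$ pairs $(u,j)$.

If $(u,j),(v,j)\in P$ and $uv$ is an edge, then $f(v,j+1)>f(u,j)$ and $f(u,j+1)>f(v,j)$. So the equality fails for at least one of these two pairs. In each layer, the members of $P$ that satisfy the equality therefore form an independent set, which proves (9).

Now let $|S|\le(1+\gamma_0)k\le\kappa J+\gamma NJ/2$. At least $\alpha J+\gamma NJ/2$ lines contain no leader. Apply (9) repeatedly with $r=\gamma J/4$, each time removing a path, which has at most $J$ vertices. We obtain at least $\gamma N/4$ disjoint paths of leader-free lines, each with more than $\gamma J/4\ge8\Delta$ lines.

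Start the walk anywhere in the first line of such a path. Let $s_1,s_2,\dots$ be the differences between the layers of consecutive lines. Since $6s^2\le6^s$ for integers $s\ge1$, the walk follows the whole path with probability
$$\prod_l\frac1{6s_l^2}\ge6^{-J}.$$
The holding times are independent of the route. The time spent in the lines after the first has mean $\mu\ge7\Delta$ and variance $\mu/N$. By Chebyshev's inequality, it exceeds $4\Delta$ with probability at least $1/2$. Hence
$$F_{4\Delta}(S)\ge\frac{\gamma N}4\cdot\frac Nn\cdot\frac{6^{-J}}2\ge\frac{\gamma\,6^{-J}}{16J}\ge e^{-C\Delta}$$
for an absolute constant $C$. ∎

*Proof of Theorem 4.* Take an instance $(\Gamma,\kappa)$ of Lemma 10. Put $M=\lceil36/\gamma\rceil$ and $\delta=\gamma/96$. Choose $t_0$ so that a sum of two independent unit exponential variables exceeds $t_0$ with probability at most $\delta$.

*Construction.* Give each vertex $u$ of $\Gamma$ its own $M$ *sources* and $M$ *sinks*, so that $n=(2M+1)N$. Each source links to $u$ with weight $1$. The vertex $u$ links to each of its neighbors with weight $1/3$ and to each of its sinks with weight $1/M$. Each sink links to all sources, with total weight $\delta/(\Delta t_0)$. The network is strongly connected. Set $k=\kappa$ and $b=MN+(M+1)(N-\kappa)/2$.

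*The YES case.* Let $S$ be the cover. A walk at a vertex outside the cover jumps next to a leader with probability $1/2$. Counting every sink as surviving, we get $n\bar F_{t_0}(S)\le b+\delta n$.

*The NO case.* Let $|S|\le\kappa$. First make the sinks absorbing, and ignore the leaders placed at sources and sinks. The remaining leaders leave at least $\gamma N$ edges of $\Gamma$ uncovered.

Consider the walks that start at a vertex or one of its sources and reach a sink after crossing at most one edge of $\Gamma$. Together with the walks that start at sinks, they show that the survival probabilities sum to at least
$$MN+(M+1)\Big(\frac{N-\kappa}2+\frac{\gamma N}6\Big).$$

A leader at a source reduces this sum by at most $1$. Since $\Gamma$ is regular, the walks without leaders end uniformly over the sinks. A leader at a sink therefore reduces the sum by at most $1+(M+1)/M\le3$. Restoring the links out of the sinks changes the sum at time $\Delta t_0$ by at most $\delta n$. Thus
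$$n\bar F_{\Delta t_0}(S)\ge b+\frac{(M+1)\gamma N}6-3N-\delta n\ge b+\frac{\gamma n}{24}-\delta n=b+3\delta n .$$
The two cases differ by at least $2\delta$, so the theorem holds with $\gamma_1=\delta$. ∎
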